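# The Depth Cost of Discrete-Valued Neural Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In discrete-valued neural communication (DVNC), each component of a model aggregates its incoming messages and rounds the result, using $G$ heads that share a codebook of size $L$. We ask how many layers are needed to recover what this rounding removes. A layer has $L^G$ possible outputs, but the answer is governed by the much smaller number $M=G(L-1)+1$. On graphs of maximum degree $\Delta$, a parity task that takes $T$ continuous layers takes exactly $T\lceil\log_M\Delta\rceil$ discretized layers. Matching $T$ rounds of the Weisfeiler–Leman test takes $\Theta(T\lceil\log_M\Delta\rceil)$ layers, whatever the size of the graph, and we determine the leading constant as the number of heads grows. With node identifiers and only average-case accuracy, parity still needs about half of its worst-case depth. The cost comes from nearest-neighbor rounding: with an unrestricted quantizer, $T$ layers of $O(T\log\log\Delta)$ bits match the Weisfeiler–Leman test.

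## 1 Introduction

A narrow channel can often do the work of a wide one if it is used for longer. In a network of channels the delay may be small, because a node can begin forwarding a message before it has received all of it. For neural architectures built from communicating components, the resource that corresponds to time is depth.

Liu et al. (2021) proposed narrowing these channels in a particular way. Their method, DVNC, leaves states and individual messages continuous. It discretizes only the aggregate that a component receives, by splitting it into $G$ segments and replacing each with the nearest of $L$ shared codewords. They measure the resulting channel by $G\ln L$, observe that expressiveness grows much faster with $G$ than with $L$, and name the loss of expressivity as a limitation.

We ask how much depth compensates for this loss. Counting bits suggests that doubling the number of heads should halve the delay, and that delays at successive hops should overlap. We prove that both suggestions are wrong.

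- **Heads reduce the delay only logarithmically.** The optimal depth is governed by $\log(GL)$, so doubling the heads is worth about as much as doubling the codebook.
- **Delays at successive hops add up.** This holds with unlimited memory, unlimited local computation and messages in both directions.

Section 2 defines the model and states the depth bounds. Section 3 discusses earlier work. Section 4 changes one ingredient at a time to locate the source of the cost. All proofs are in the Appendix.

## 2 Discrete-Valued Neural Communication and Theoretical Analysis

**Discretization.** Let $G\ge1$ and $L\ge2$. The map $q(h,L,G)$ divides $h\in\mathbb R^m$ into $G$ segments and replaces each with its nearest codeword among $e_1,\dots,e_L\in\mathbb R^{m/G}$. Ties go to the smaller index. We call an output of $q$ a *symbol*, and write
$$M=G(L-1)+1 .$$

**Communication along edges of a graph neural network.** Graphs are finite and undirected, with maximum degree at most $\Delta\ge2$. Node labels come from a countable set, and the initial state $\zeta_v^0$ is a function of the label of $v$. A layer computes
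$$
h_v^t=b^t(\zeta_v^t)+\sum_{u\sim v}f^t_{\rm edge}(\zeta_v^t,\zeta_u^t),\qquad
\zeta_v^{t+1}=f^t_{\rm node}\big(\zeta_v^t,\;q(h_v^t,L,G)\big).
$$
This is the layer of Liu et al. on a general graph, with a self-message $b^t$. A node that knows its degree can absorb $b^t$ into its edge messages.

The functions and the dimensions are arbitrary. Our lower bounds allow any codebook in each layer. Our constructions use the single codebook $\{0,\dots,L-1\}\subset\mathbb R$ for all heads, nodes and layers.

**Two tasks.** In *tree parity*, the graph is the complete rooted tree of height $T\ge1$ with $\Delta-1$ children per internal node. Each node is labeled by its height, and each leaf also carries a bit. The root must output the parity of all the bits. Without discretization, this takes $T$ layers.

The second task concerns the distinguishing power of all $T$-layer networks. The Weisfeiler–Leman (WL) test starts with the labels as colors. In each round it recolors every node by its current color together with the multiset of its neighbors' colors. Two nodes can be distinguished by a continuous $T$-layer network exactly when their round-$T$ colors differ (Morris et al., 2019; Xu et al., 2019).

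A *random network* is a distribution over networks that does not depend on the graph. It *matches $T$ rounds with error $\delta$* if any two nodes with different round-$T$ colors receive different final states with probability at least $1-\delta$. The two nodes may lie in different graphs. Let $D_{\rm WL}(\delta)$ be the least depth of a random DVNC network with this property.

**Table 1.** Optimal depth under three types of communication. The last column is for error $1/3$.

| Communication type | Tree parity | Matching $T$ rounds of WL |
|---|---|---|
| Continuous | $T$ | $T$ |
| DVNC | $T\lceil\log_M\Delta\rceil$ | $\Theta(T\lceil\log_M\Delta\rceil)$ |
| Unrestricted quantizer with $L^G$ symbols | $T$ | $T$, if $L^G\ge6(\log_22\Delta)^{2T-2}$ |

**Theoretical analysis.** To see where $M$ comes from, consider a node with two kinds of neighbors. As their proportion varies, its aggregate moves along a line. Each head changes value at most $L-1$ times on that line, so at most $M$ symbols occur. For the illustrative values $G=15$ and $L=30$ of Liu et al., this is 436 symbols out of more than $10^{22}$.

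To see why delays add, note that some two adjacent counts remain confused for about $\log_M\Delta$ layers. Nodes with these two counts can serve as the two kinds of neighbors at the next hop. The next node cannot begin counting them until they have become different.

**Theorem 1** *(parity, with discretization).* The least depth of a DVNC network that solves tree parity on every input is exactly
$$T\lceil\log_M\Delta\rceil .$$

In particular, keeping the depth at $T$ requires $G(L-1)\ge\Delta-1$, although each node needs only one bit of information from its children.

Distinguishing arbitrary neighborhoods has the same order of cost as this single task.

**Theorem 2** *(WL, with discretization).* For all $T,\Delta,G,L$,
$$\max\{T,\;T\log_M(\Delta/5)\}\;\le\;D_{\rm WL}(1/3)\;\le\;10\,T\lceil\log_M\Delta\rceil .$$
For every $\delta\in(0,1)$,
$$D_{\rm WL}(\delta)\le\Big(2T-2+\big\lceil\log_{2\Delta^2}(1/\delta)\big\rceil\Big)\big\lceil\log_M(4\Delta^3)\big\rceil .\tag{1}$$
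If $G\to\infty$ and $\ln(GL)=o(\ln\Delta)$, then, uniformly in $T$,
$$D_{\rm WL}(1/3)=(1+o(1))\,\frac{T\ln\Delta}{\ln(GL)} .$$

**Communication through attention.** Our lower bounds use only that the comparison between two codewords is a linear inequality in a sum over neighbors. This remains true for mean aggregation. It also remains true for softmax attention over neighbors when each discretization head reads a single attention head, since we can multiply the comparison by the positive normalizer. The lower bounds in Theorems 1, 2 and 4 therefore cover these layers.

## 3 Related Works

**Discrete bottlenecks.** DVNC adapts the quantizer of van den Oord et al. (2017). The analysis of Liu et al. (2021) concerns concentration of empirical averages and is based on the number of symbols. Rosenbluth (2026) bounds the distinguishing power of a network by the bit length of its aggregates. Loukas (2020) derives depth–width lower bounds from distributed computing with limited bandwidth. Arguments based only on bit counts cannot give Theorem 1, because one bit per node and layer suffices for parity at depth $T$. Soltanalian (2026) studies a different trade-off, between depth and approximation error in quantized computation.

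**Simulating the WL test.** The closest work is by Aamand et al. (2022). On $n$-node graphs, they simulate each round with $O(\log n)$-bit messages and prove a logarithmic lower bound for one round. Cui et al. (2024) also study the cost of one round. Theorem 2 gives matching bounds for any number of rounds.

We use random linear hashes, as Aamand et al. do, but allow collisions to be repaired later. With $G=1$, $L=2$ and $\delta=n^{-3}$, bound (1) separates all WL-distinct pairs with high probability. Each node receives $O(T\log\Delta+\log n)$ bits in total, compared with $O(T\log n)$ for round-by-round simulation. Unlike Aamand et al., we do not bound the size of the local networks, and we allow the final partition to be finer than the round-$T$ coloring.

**Depth and parity.** Counting pieces along a line is a standard method for feedforward networks (Telgarsky, 2016). Trade-offs between depth and gate count for parity in threshold circuits are due to Siu et al. (1994) and Impagliazzo et al. (1997), with average-case bounds by Chen et al. (2018). These are the natural predecessors of our case $T=1$. Our lower bounds show that the cost is paid again at every level of a tree in which all nodes compute at once and exchange messages in both directions.

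## 4 Analysis and Ablations

**Discretizing edges removes the cost for parity.** Liu et al. also tested discretizing each edge message before the sum. The receiver then obtains an exact count, so $G=1$ and $L=2$ solve tree parity in $T$ layers. The variant that generalized better in their experiments is thus slower on this task by a factor of exactly $\lceil\log_M\Delta\rceil$.

**The cost comes from nearest-neighbor rounding.** Suppose we still discretize after the sum, but allow any map from aggregates to symbols. Reduction modulo two then solves parity in $T$ layers. For the WL test, avoiding all hash collisions within distance $T$ of two nodes would use symbols of order $T\log\Delta$ bits. Almost all of these collisions turn out to be harmless.

**Theorem 3** *(without nearest-neighbor rounding).* Suppose $q$ may be replaced in each layer by an arbitrary map into $K$ symbols. Then a random network of depth $T$ matches $T$ rounds with error at most
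$$\frac{2(\log_22\Delta)^{2T-2}}{K}.$$

For example, fix $T$ and take $L=2$ and $G=\lceil2T\log_2\log_22\Delta\rceil+3$. An unrestricted quantizer with $L^G$ symbols needs $T$ layers. By Theorem 2, DVNC with the same number of symbols needs $(1+o(1))\,T\ln\Delta/\ln\ln\ln\Delta$ layers.

**Identifiers and random inputs save a factor of two.** Theorem 1 uses the symmetry between siblings and a worst-case input. The next result uses neither. It allows separate functions at every node and edge, which covers unique identifiers and random node features.

**Theorem 4** *(with identifiers, on average).* Let the leaf bits be independent and uniform, and let every node and edge have its own functions. A DVNC network of depth $D$ solves tree parity with probability at most
$$\frac12+\frac{20\,M^{\lfloor D/T\rfloor}}{\sqrt\Delta}.$$
Conversely, accuracy $2/3$ is attainable without identifiers at depth $T\lceil\frac12\log_M(2\Delta\ln(6\Delta^T))\rceil$. Hence, when $T$ and $M$ are $\Delta^{o(1)}$, the least depth for accuracy $2/3$ is $(\frac12+o(1))\,T\log_M\Delta$.

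## 5 Discussion

The quantity $G\ln L$ bounds how much information a discretized message can hold. The speed at which a receiver can resolve a count is instead set by $\ln M$. For both tasks studied here, this second quantity determines the depth. The difference matters for tasks that need exact counts over large neighborhoods.

**Limitations.** Our results concern expressivity. We report no experiments and make no claim about training or generalization. The leading constant in Theorem 2 remains open for fixed $G$. The lower bounds are proved on trees. They do not address all-to-all attention, or attention heads that are mixed by an output projection before rounding.

**Social impact.** We foresee no direct societal effect of this theoretical work.

## Appendix A: Proofs

The *history* $z_v^t$ of a node consists of its label and the symbols it received in layers $1,\dots,t$. Its state is a function of its history, so we may take states to be histories. In a tree, $z_w^t$ is determined by the bits below $w$ and the history of the parent of $w$ at time $t-1$.

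### A.1 Proof of Theorem 1

**Lemma 1.**

(a) For any $p,p'\in\mathbb R^m$, the map $i\mapsto q(p+ip',L,G)$ partitions an interval of integers into at most $M$ intervals.

(b) Suppose each neighbor $u$ of $v$ holds an integer $\rho_u$, and $S=\sum_u\rho_u$ lies in a given range of $M^s$ consecutive integers. Then $v$ can learn $S$ in $s$ layers.

*Proof.* (a) The region assigned to a codeword is an intersection of open or closed halfspaces, so it is convex. Each head therefore changes value at most $L-1$ times as $i$ increases, and never returns to an earlier value.

(b) Suppose $v$ knows that $a\le S<a+Mw$, for integers $a$ and $w\ge1$. For $g=0,\dots,G-1$, give head $g$ the input
$$\frac{S-a+1/2}{w}-\frac12-g(L-1).$$
It returns $k-g(L-1)$ clipped to $[0,L-1]$, where $k=\lfloor(S-a)/w\rfloor\in\{0,\dots,M-1\}$. The outputs sum to $k$, so one layer shrinks the range by a factor of $M$. ∎

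For the lower bounds, fix a network and extend it indefinitely by layers with constant aggregates. For a labeled subtree $C$ of height $\ell$, let $\hat C$ be the parity input in which every subtree of height $\ell$ is a copy of $C$. By symmetry, the roots of these copies have a common history, denoted $z^t(C)$. It determines all histories above height $\ell$ at time $t+1$, by a rule that does not depend on $C$.

Given $j_1,\dots,j_T\in\{0,\dots,\Delta-2\}$, define trees $A_\ell$ and $B_\ell$ as follows. The trees $A_0$ and $B_0$ are leaves with bits $0$ and $1$. The root of $A_\ell$ has $j_\ell$ subtrees equal to $B_{\ell-1}$, and the root of $B_\ell$ has $j_\ell+1$. Their remaining subtrees equal $A_{\ell-1}$. By induction, $A_\ell$ and $B_\ell$ have opposite parities. Put
$$\tau_\ell=\min\{t:z^t(A_\ell)\ne z^t(B_\ell)\}.$$
Then $\tau_0=0$, and $\tau_\ell$ depends only on $j_1,\dots,j_\ell$.

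**Lemma 2.** Fix $j_1,\dots,j_\ell$, where $\ell<T$. If $\tau_\ell=\infty$, then $\tau_{\ell+1}=\infty$. Otherwise, for each integer $s\ge0$, at most $M^s-1$ values of $j_{\ell+1}$ give $\tau_{\ell+1}\le\tau_\ell+s$.

*Proof.* Write $A=A_\ell$ and $B=B_\ell$. For $0\le i\le\Delta-1$, let $C_i$ be the tree of height $\ell+1$ with $i$ subtrees $B$ and $\Delta-1-i$ subtrees $A$. We claim that at every time $t\le\tau_\ell$, the following hold in $\hat C_i$:

- Each node above height $\ell$ has the same history as in both $\hat A$ and $\hat B$.
- Each node in a copy of $A$ or $B$ has the history of its counterpart in $\hat A$ or $\hat B$, respectively.

This is true at time $0$. If it is true at time $t<\tau_\ell$, then all nodes of height $\ell$ have history $z^t(A)=z^t(B)$. Every node therefore receives the same aggregate as its counterpart, which proves the claim at time $t+1$. In particular, $z^t(C_i)$ does not depend on $i$ for $t\le\tau_\ell$. This settles the case $\tau_\ell=\infty$.

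Now consider, at any time $t$, the indices $i$ for which $z^t(C_i)$ equals a given history $z$. The history $z$ determines the time-$t$ histories of the $A$-children, the $B$-children and the parent, if there is one. For these indices, the next aggregate is therefore $p_z+ip'_z$ for fixed vectors $p_z,p'_z$.

By Lemma 1(a) and induction on $s$, the map $i\mapsto z^{\tau_\ell+s}(C_i)$ partitions the indices into at most $M^s$ intervals. It thus separates at most $M^s-1$ adjacent pairs. ∎

*Proof of Theorem 1.* For the upper bound, use $T$ phases. In phase $\ell$, each node of height $\ell$ counts its children of odd parity. There are $\Delta$ possible counts, so Lemma 1(b) gives $\lceil\log_M\Delta\rceil$ layers per phase.

For the lower bound, take $s=\lceil\log_M\Delta\rceil-1$, so that $M^s-1<\Delta-1$. By Lemma 2, we can choose $j_1,\dots,j_T$ in turn with $\tau_{\ell+1}\ge\tau_\ell+s+1$. At every depth below $T(s+1)$, the roots of $A_T$ and $B_T$ then have equal states and opposite parities. ∎

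### A.2 Proof of Theorem 2

*Lower bound.* The roots of $A_T$ and $B_T$ have different round-$T$ colors, because $T$ continuous layers compute their parities. Choose the $j_\ell$ independently and uniformly. If a random network of depth $D$ has error at most $1/3$, then by averaging some fixed network satisfies $\Pr_j[\tau_T\le D]\ge2/3$.

Let $X_\ell=\tau_\ell-\tau_{\ell-1}$, with $X_\ell=\infty$ if $\tau_\ell=\infty$. Lemma 2 with $s=0$ gives $X_\ell\ge1$, so $D\ge T$. For integers $0\le s\le\log_M\Delta$, it gives
$$\Pr[X_\ell\le s]\le\frac{M^s-1}{\Delta-1}\le\frac{M^s}{\Delta}.$$
Thus $Y_\ell=\max\{0,\log_M\Delta-X_\ell\}$ satisfies $\Pr[Y_\ell\ge y]\le M^{-y}$ for $y>0$, and $\mathbb EY_\ell\le1/\ln M$. On the event $\tau_T\le D$ we have $\sum_\ell Y_\ell\ge T\log_M\Delta-D$. Hence
$$\tfrac23\,(T\log_M\Delta-D)\le T/\ln M .$$
Since $e^{3/2}<5$, this gives $D\ge T\log_M(\Delta/5)$.

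*Upper bound.* Fix integers $1\le J\le G$ and $K\ge2$, and run $R$ phases. For each phase, draw fresh independent uniform functions $\rho_1,\dots,\rho_J$ from states to $\{0,\dots,K-1\}$. Each node $v$ learns the $J$ sums $\sum_{u\sim v}\rho_a(\zeta_u)$, evaluated on the states at the start of the phase, and appends them to its state. Giving $\lfloor G/J\rfloor$ heads to each sum, Lemma 1(b) shows that a phase takes at most
$$\lceil\log_{M_J}(K\Delta)\rceil\ \text{ layers},\qquad M_J=\lfloor G/J\rfloor(L-1)+1\ge\frac{M}{2J}.$$
Two different multisets of states give the same $J$ sums with probability at most $p=K^{-J}$. To see this, fix each $\rho_a$ everywhere except at one state whose multiplicities differ.

Let $P(R,\ell)$ be the supremum, over pairs with different round-$\ell$ colors, of the probability that their states agree after $R$ phases. States retain labels, so $P(R,0)=0$.

Suppose such a pair $u,v$, with $\ell\ge1$, agrees after $R\ge1$ phases. Then it also agreed after $R-1$ phases. Since the labels are equal, the multisets of round-$(\ell-1)$ colors around $u$ and $v$ differ. There are two cases at the start of phase $R$.

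- The multisets of neighboring states differ. Then the fresh sums collided.
- They are equal. Then a state-preserving bijection between the neighborhoods matches two nodes with different round-$(\ell-1)$ colors. There are at most $\Delta^2$ candidates for this pair.

Therefore
$$P(R,\ell)\le p\,P(R-1,\ell)+\Delta^2P(R-1,\ell-1).$$
Induction on $R$ gives $P(R,\ell)\le(2p)^R(\Delta^2/p)^{\ell-1}$ for $\ell\ge1$. In particular,
$$P(R,T)\le(2\Delta^2)^{T-1}(2p)^{R-T+1}.\tag{2}$$

With $J=1$ and $K=4\Delta^2$, the right side is $(2\Delta^2)^{2T-2-R}$, which proves (1). Taking $\delta=1/3$ and using $4\Delta^3\le\Delta^5$ gives the bound $10T\lceil\log_M\Delta\rceil$.

For the asymptotic statement, take
$$i=\lfloor\sqrt{\ln G}\rfloor,\qquad J=i^2,\qquad K=\lceil(4\Delta^2)^{1/i}\rceil,\qquad R=T+\lfloor T/i\rfloor .$$
Then $2p\le(2\Delta^2)^{-i}$ and $i(R-T+1)\ge T$, so (2) is at most $1/(2\Delta^2)<1/3$. Moreover, $R\le(1+1/i)T$, $\ln K=o(\ln\Delta)$ and $\ln M_J=(1-o(1))\ln(GL)$. The depth is therefore at most $(1+o(1))T\ln\Delta/\ln(GL)$. The lower bound matches this because $M\le GL$. ∎

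### A.3 Proof of Theorem 3

Put $k=\log_2(2\Delta)\ge2$. By taking a disjoint union, assume the two nodes lie in one graph. A labeling *$r$-separates* two nodes if $r$ rounds of WL, started from that labeling, give them different colors. A family of binary node features is viewed as a labeling by their joint values. Refining a labeling refines its colors in every round.

The first lemma applies, recursively, the halving argument used for witness sets (see Kushilevitz et al., 1996).

**Lemma 3.** If a family of binary features $r$-separates $u$ and $v$, then so does a subfamily of size at most $k^r$.

*Proof.* For $r=0$, one feature suffices. Suppose the claim holds for $r$, and that $u,v$ are $(r+1)$-separated but not $r$-separated. Let $S$ be the set of round-$r$ colors with different multiplicities around $u$ and $v$. Then $1\le|S|\le2\Delta$.

While at least two colors of $S$ remain, choose a subfamily of size at most $k^r$ that $r$-separates two of them. Colors under this subfamily are functions of the full colors, so they partition the remaining set into at least two parts. Keep a smallest part. After at most $k$ steps, a single color $c$ remains.

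Take the union of the chosen subfamilies. Under this union, the round-$r$ class containing $c$ contains no other color of $S$. Hence $u$ and $v$ have different numbers of neighbors in this class. ∎

**Lemma 4.** Suppose a labeling $r$-separates $u$ and $v$. Replace each label $c$ by $\phi(c)$, where $\phi$ is a uniformly random map into $K$ new symbols. The new labeling $r$-separates $u$ and $v$ with probability at least $1-k^{2r}/K$.

*Proof.* Apply Lemma 3 to the indicators of the labels. It gives a set $W$ of at most $k^r$ labels whose indicators suffice. First replace all labels outside $W$. This preserves those indicators, and hence the separation.

Now replace the labels of $W$ one at a time. Suppose separation still holds when it is the turn of $c$. The current labeling is determined by the indicators of its labels *other than $c$*. By Lemma 3, at most $k^r$ of these indicators suffice, and we can choose them before revealing $\phi(c)$. They are unchanged unless $\phi(c)$ is one of the corresponding labels, which has probability at most $k^r/K$. Summing over $W$ proves the lemma. ∎

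*Proof of Theorem 3.* Choose real numbers $b(a)$ and $\rho(a)$, indexed by the countably many states $a$, that are linearly independent over $\mathbb Q$. Then $h_v=b(\zeta_v)+\sum_{u\sim v}\rho(\zeta_u)$ encodes exactly the color of $v$ after one WL round started from the current states. Let the next state be $\phi(h_v)$, where $\phi$ is a fresh uniformly random map into $K$ symbols.

If the current states $(r+1)$-separate a pair, then the labeling by $h$ $r$-separates it. By Lemma 4, so do the next states, except with probability $k^{2r}/K$. Over $T$ layers, the error is at most $\sum_{r<T}k^{2r}/K\le2k^{2T-2}/K$. ∎

### A.4 Proof of Theorem 4

We write bits as signs. For a random sign $\chi$ and a random variable $Z$, let $\operatorname{bias}(\chi\mid Z)=\mathbb E\,|\mathbb E[\chi\mid Z]|$. The best accuracy in predicting $\chi$ from $Z$ is $(1+\operatorname{bias}(\chi\mid Z))/2$, and revealing more information cannot decrease the bias.

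We first treat a single receiver. Inequality (3) below is the key step of Kane (2014), and (4) is a standard information bound (Russo and Zou, 2016). We include both proofs.

**Lemma 5.** Let $y$ be uniform on $\{\pm1\}^N$, with $N\ge1$. Suppose each of $Z_1,\dots,Z_s$ is obtained by applying $q$ to an affine function of $y$ that is chosen according to the preceding symbols. Then
$$\operatorname{bias}(y_1\cdots y_N\mid Z_1,\dots,Z_s)\le10M^s/\sqrt N .$$

*Proof.* For a subset $A$ of the cube, let $\partial A$ be $2^{-N}$ times the number of edges leaving it. For a function $F$ on the cube, put
$$I(F)=\sum_i\Pr[F(y)\ne F(y^{\oplus i})]=\sum_A\partial A,$$
where $y^{\oplus i}$ is $y$ with coordinate $i$ flipped and $A$ ranges over the level sets of $F$. Let $H$ denote entropy in nats.

*Two inequalities.* For every halfspace $U$ there is a $\sigma\in\{\pm1\}^N$ such that, for all $A$,
$$\partial(A\cap U)\le\partial A+\mathbb E\big[\mathbf 1_{A\setminus U}\langle\sigma,y\rangle\big].\tag{3}$$
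Indeed, reflect coordinates so that $U$ is decreasing, and take $\sigma=(1,\dots,1)$. The expectation is $2^{-N}$ times the sum, over edges, of $\mathbf 1_{A\setminus U}$ at the upper end minus its value at the lower end. Edges between $A\setminus U$ and $A\cap U$ contribute $1$, and these are the boundary edges gained. Edges between $A\setminus U$ and the complement of $A$ contribute at least $-1$, and these are the boundary edges lost.

Next, for any function $W$ of $y$ and any vectors $\sigma_w\in[-1,1]^N$,
$$\mathbb E\langle\sigma_W,y\rangle\le\sqrt{2N\,H(W)}.\tag{4}$$
By Jensen's inequality, $\exp(\lambda\,\mathbb E[\langle\sigma_w,y\rangle\mid W=w])\le e^{\lambda^2N/2}/\Pr[W=w]$. Optimizing over $\lambda>0$ and averaging over $w$, using concavity of the square root, gives (4).

*One head.* Let $F$ be the list of symbols so far, and let $Q$ be the next output of one head. Say that one codeword *beats* another if the head prefers it. At each $y$ this is a total order, and on each level set of $F$ every comparison is given by a halfspace.

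For an ordering $\pi$ of the codewords, let $W_\pi(y)$ be the first $a\ge2$ such that $\pi_a$ beats $\pi_1$, or $\infty$ if there is none. Intersect each level set $A$ of $F$ successively with the halfspaces where $\pi_1$ beats $\pi_2,\dots,\pi_L$. The piece removed by the comparison with $\pi_a$ is $A\cap\{W_\pi=a\}$. By (3) and (4),
$$\sum_A\partial(A\cap\{Q=\pi_1\})\le I(F)+\sqrt{2N\,(H(F)+H(W_\pi))}.$$
For fixed $y$ and uniform $\pi$, we have $\Pr[W_\pi=a]=1/(a(a-1))$ for $2\le a\le L$. Entropy is concave, and merging values cannot increase it. Hence
$$\mathbb E_\pi H(W_\pi)\le\sum_{a\ge2}\frac{\ln(a(a-1))}{a(a-1)}=\sum_{a\ge2}\frac{2\ln a}{a^2-1}<3 .$$
Averaging over $\pi$ gives
$$I(F,Q)-I(F)\le(L-1)\,I(F)+L\sqrt{2N\,(H(F)+3)} .$$

*All heads and layers.* Write $I_t=I(Z_1,\dots,Z_t)$. The entropy of these symbols is at most $tG\ln L\le t(M-1)\le M^t-1$. Any edge newly cut by a layer is cut by one of its heads. Since $GL\le2(M-1)$,
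$$I_{t+1}\le MI_t+2(M-1)\sqrt{6NM^t},\qquad I_0=0 .$$
Summing the geometric series gives $I_s\le2\sqrt{6N}\,(1+M^{-1/2})M^s\le10M^s\sqrt N$.

Finally, any sign-valued $f$ satisfies $|\mathbb E[f(y)\,y_1\cdots y_N]|\le\Pr[f(y)\ne f(y^{\oplus i})]$ for every $i$. Take $f$ to be the best predictor from the symbols and average over $i$. This bounds the bias by $I_s/N$. ∎

*Proof of Theorem 4, lower bound.* Fix any randomness in the network. Let $s=\lfloor D/T\rfloor$ and $\eta=20M^s/\sqrt\Delta$. We may assume $\eta\le1/2$, since otherwise the bound is trivial. Write $x_v$ for the bits below $v$, and $\chi_v$ for their product.

To handle feedback from above, define a *driver* for $v$ to be any deterministic rule that chooses the $t$-th symbol of the parent of $v$ after seeing $z_v^t$. Given a driver, the history of $v$ is a function of $x_v$. The root needs no driver. Put $t_\ell=\ell(s+1)-1$. We prove by induction that
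$$\operatorname{bias}(\chi_v\mid z_v^{t_\ell})\le\eta\quad\text{for every node }v\text{ of height }\ell\ge1\text{ and every driver.}\tag{5}$$
Since $D\le t_T$, this implies the bound in the theorem.

For $\ell=1$, apply Lemma 5 with $N=\Delta-1$. For the inductive step, fix a node $v$ of height $\ell+1$ and a driver for it. Let $w_1,\dots,w_{\Delta-1}$ be its children.

*Step 1: the subtrees remain conditionally independent.* Let $\mathcal F_t$ be generated by the children's histories at time $t$. It determines $z_v^{t+1}$. Let $A_j^t$ be the set of values of $x_{w_j}$ that produce the observed $z_{w_j}^t$ when the parent's symbols are the observed ones. Given $\mathcal F_t$, the next symbol of $w_j$ depends only on $x_{w_j}$. By induction on $t$, the observed atom of $\mathcal F_t$ is therefore the product $\prod_jA_j^t$.

*Step 2: the children's biases satisfy a product bound.* This step is in the spirit of direct product arguments for decision trees (Nisan et al., 1994). Put $\beta_j=|\mathbb E[\chi_{w_j}\mid\mathcal F_{t_\ell}]|$.

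For $t\le t_\ell$, let $V_j^t$ be the largest value of $\operatorname{bias}(\chi_{w_j}\mid z_{w_j}^{t_\ell})$ when $x_{w_j}$ is uniform on $A_j^t$. The maximum is over drivers that supply the observed symbols of $v$ before time $t$ and are unrestricted from time $t$ on. Then $V_j^0\le\eta$ by (5), and $V_j^{t_\ell}=\beta_j$.

The actual $t$-th symbol of $v$ is determined by $\mathcal F_t$ and is one of the driver's options. Hence $\mathbb E[V_j^{t+1}\mid\mathcal F_t]\le V_j^t$. Given $\mathcal F_t$, each $V_j^{t+1}$ depends only on $x_{w_j}$, so these variables are conditionally independent by Step 1. For $u\in[0,1]$, the product $\prod_j(u+(1-u)V_j^t)$ is thus a supermartingale, and
$$\mathbb E\prod_j\big(u+(1-u)\beta_j\big)\le\big(u+(1-u)\eta\big)^{\Delta-1}\le\Big(\frac{1+u}2\Big)^{\Delta-1}.\tag{6}$$

*Step 3: a large parity problem remains.* In each atom of $\mathcal F_{t_\ell}$, partition $A_j^{t_\ell}$ into as many pairs of opposite parity as possible, and singletons. The singletons cover a fraction $\beta_j$ of the set. Reveal the block containing $x_{w_j}$ for every $j$, and let $N$ be the number of revealed blocks that are pairs.

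The input is now uniform on a cube $\{\pm1\}^N$. On this cube, $\chi_v$ is the parity up to sign, and $z_v^{t_\ell+1}$ is constant. In every later layer, given the history of $v$, the parent's message is fixed and each child's message depends on at most one coordinate. The aggregate is therefore affine. Since $t_{\ell+1}=t_\ell+1+s$, Lemma 5 gives
$$\operatorname{bias}(\chi_v\mid z_v^{t_{\ell+1}})\le10\sqrt2\,M^s\;\mathbb E\,(N+1)^{-1/2}.$$
Here the case $N=0$ is covered because a bias is at most $1$.

The left side of (6) equals $\mathbb E\,u^N$. Consequently,
$$\mathbb E\frac1{N+1}=\int_0^1\mathbb E\,u^N\,du\le\frac2\Delta .$$
By Jensen's inequality, the bias is at most $20M^s/\sqrt\Delta=\eta$. This proves (5).

*Upper bound.* Use the $T$ phases from Theorem 1, but search only among $M^s$ consecutive integers. Choose them to include all integers at distance less than $M^s/2$ from $(\Delta-1)/2$. At each internal node, the true number of children of odd parity is binomial with parameters $\Delta-1$ and $1/2$. By Hoeffding's inequality, it falls outside the range with probability at most $2\exp(-M^{2s}/(2\Delta))$.

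There are at most $\Delta^T$ internal nodes. If $M^{2s}\ge2\Delta\ln(6\Delta^T)$, then with probability at least $2/3$ every count is in range and the output is correct.

Finally, the lower bound shows that accuracy $2/3$ requires $D\ge T\log_M(\sqrt\Delta/120)$. The two bounds agree to first order when $T$ and $M$ are $\Delta^{o(1)}$. ∎
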